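\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,bm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Fact}{Fact}
\newcommand{\A}{\bm{A}}
\newcommand{\s}{\bm{s}}
\newcommand{\q}{\bm{q}}
\newcommand{\one}{\bm{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}

\title{\bf Nonlinearity Removal in Simplex-Structured Post-Nonlinear Mixtures:\\ A Short Proof via Edge Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work concerns the identifiability of post-nonlinear mixtures of $K$ latent components that lie in the probability simplex. Lyu and Fu showed that a sum-to-one criterion removes the unknown distortions when the mixing system is generic and has at most $K(K-1)/2$ channels. Their proof eliminates a coordinate, forms a system of pure and mixed partial derivatives, and establishes its rank through a Vandermonde construction. We give a shorter proof, which reads $K(K-1)/2$ as the number of edges of the simplex. Each edge supplies one equation by one-variable calculus, and a dimension count finishes the argument. We also correct one word of the original statement: the remaining linear ambiguity is nonsingular, but need not be diagonal. The same viewpoint extends the theorem to continuous functions and gives a brief proof that the channel bound is sharp.
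\end{abstract}

\section{Introduction}
In many unmixing tasks, such as hyperspectral imaging and topic mining, the latent components are proportions: they are nonnegative and add up to one. When the proportions are mixed linearly, conditions for recovering them are well understood \cite{fu2015}. The {\it post-nonlinear mixture} model \cite{taleb1999} additionally lets each sensor distort its reading by an unknown invertible function. The identifiability question is then whether these distortions can be undone from the observations alone.

Yang {\it et al.} \cite{yang2020} proposed to transform each channel so that the outputs sum to one. They proved that this cancels the distortions under nonnegativity and convexity assumptions. Lyu and Fu \cite[Theorem 2]{lyu2021} replaced those assumptions by genericity of the mixing system and a bound on the number of channels. Most of their argument goes into setting up a structured matrix and showing that it has full rank. Our goal is to obtain their theorem with less work.

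\smallskip\noindent
{\bf Contributions.} We offer the following:

\noindent
$\bullet$ {\bf A Short Proof.} We prove nonlinearity removal for the whole range of dimensions and distributions in \cite{lyu2021}. The proof that the learned compositions are affine uses only the chain rule in one variable, a dimension count, and Fubini's theorem.

\noindent
$\bullet$ {\bf A Corrected Ambiguity.} The last clause of the theorem in \cite{lyu2021} calls a certain nonsingular matrix diagonal. We show by example that this is false in general, and determine when it is true. All the other conclusions are proved.

\noindent
$\bullet$ {\bf Two Complements.} We show that continuity can replace differentiability, and we shorten the proof of the converse \cite[Theorem 3]{lyu2021}. The main proof depends on neither result.

\smallskip\noindent
{\bf Notation.} We write $[M]=\{1,\ldots,M\}$, $\bm e_i$ for the $i$th unit vector, and $\one$ for the all-one vector. The $m$th {\it row} of $\A$ is $\bm a_m^\T$. The simplex is $\varDelta_K=\{\s\in\R^K \mid \s\geq\bm 0,\ \one^\T\s=1\}$, and ${\rm int}\,\varDelta_K$ consists of its points with positive entries. A {\it null set} is a set of Lebesgue measure zero.

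\section{Background}
We first recall the model and the existing analysis.

\subsection{Model and Learning Criterion}
The observations are
\[
x_m=g_m(\bm a_m^\T\s),\quad m\in[M],\quad \s\in\varDelta_K,
\]
where $\A\in\R^{M\times K}$ and the continuous invertible functions $g_m$ are unknown. A {\it solution} of the criterion in \cite{yang2020,lyu2021} is a list of invertible functions $f_m:\R\to\R$ such that $\sum_m f_m(x_m)=1$ for every possible observation. In terms of $h_m=f_m\circ g_m$, this reads
\begin{equation}\label{eq:sum}
\sum_{m=1}^M h_m(\bm a_m^\T\s)=1,\quad\forall \s\in\varDelta_K.
\end{equation}
Let $\bm h(\A\s)$ denote the vector of the $M$ summands. The input of channel $m$ ranges over the interval ${\cal I}_m=[\min_k a_{m,k},\max_k a_{m,k}]$. Since \eqref{eq:sum} does not involve the values of $h_m$ elsewhere, identifiability statements necessarily refer to ${\cal I}_m$.

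\subsection{Prior Work in \cite{lyu2021}}
Theorem 2 of \cite{lyu2021} assumes that $3\leq K\leq M\leq K(K-1)/2$, that $\A$ has an absolutely continuous distribution, and that every $h_m$ is twice differentiable. It concludes that, almost surely, $h_m(y)=c_my+d_m$ with $c_m\neq0$. It adds that if $\sum_m d_m\neq1$, then $\bm h(\A\s)=\bm D\A\s$ for a full-rank matrix $\bm D$, described there as diagonal.

The proof has four stages:
\begin{enumerate}
\item Eliminate $s_K$, with a lemma on the freedom of the other coordinates.
\item Collect all pure and mixed second derivatives in a linear system, whose rows are Hadamard products of differences of columns of $\A$.
\item Show that a minor of this system is a nonzero polynomial. This is done by specializing $\A$ to a Vandermonde form, whose nodes must have distinct pairwise products.
\item Invoke \cite[Remark 1]{yang2020} for the linear form of $\bm h(\A\s)$.
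\end{enumerate}
This is the simplest earlier proof that we know of. The later paper \cite{lyu2022}, which studies a related null space criterion, keeps the Hadamard product system and adds a Kruskal rank argument.

\subsection{Related Techniques}
Identities such as \eqref{eq:sum} are classical. Khatri and Rao \cite{khatri1968} gave rank conditions under which their continuous solutions are polynomials; see also \cite{pinkus2013} for the ridge function viewpoint. We use no result from these papers. The plan of differentiating twice and then showing linear independence is retained from \cite{lyu2021}. Testing one random vector against a normal to the span of the others is a standard device, used in quantitative form for Khatri--Rao squares in \cite{anderson2014}. The matrix $\bm D$ below appears, in an equivalent form, in \cite[Remark 1]{yang2020}. What we add is the choice of edge directions, under which independence comes down to reading one coefficient of a quadratic form.

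\section{Nonlinearity Removal: One Equation per Edge}
In this section, we prove the main theorem. The simplex has $E=K(K-1)/2$ edges, with directions $\bm e_i-\bm e_j$ for $i<j$. For $\bm u\in\R^K$, collect the squared slopes of $\s\mapsto\bm u^\T\s$ along them in
\[
\q(\bm u)=\big[(u_i-u_j)^2\big]_{i<j}\in\R^E.
\]
We need one elementary fact:

\begin{Fact}\label{fact:null}
The zeros of a nonzero quadratic form $p$ on $\R^K$ form a null set.
\end{Fact}
\noindent{\bf Proof:}
Pick $\bm v$ with $p(\bm v)\neq0$. The polynomial $t\mapsto p(\bm u+t\bm v)$ has leading coefficient $p(\bm v)$, so every line parallel to $\bm v$ contains at most two zeros. Apply Fubini's theorem. \hfill$\square$

\begin{Theorem}[Nonlinearity Removal]\label{thm:main}
Let $K\geq3$ and $M\leq K(K-1)/2$, and let the entries of $\A$ have a joint density. With probability one, every solution with twice differentiable $h_1,\ldots,h_M$ has the following properties:
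\begin{enumerate}
\item[(a)] For each $m$, $h_m(y)=c_my+d_m$ on ${\cal I}_m$, with $c_m\neq0$.
\item[(b)] If $\one^\T\bm d\neq1$, then $\bm h(\A\s)=\bm D\A\s$ for all $\s\in\varDelta_K$, where $\bm D=(\bm I-\bm d\one^\T)^{-1}{\rm Diag}(\bm c)$ is nonsingular.
\end{enumerate}
\end{Theorem}

\noindent{\bf Proof:}
For $\s\in{\rm int}\,\varDelta_K$, the point $\s+t(\bm e_i-\bm e_j)$ stays in $\varDelta_K$ when $|t|$ is small. Insert it in \eqref{eq:sum} and differentiate twice at $t=0$. Doing so for all $i<j$ gives
\begin{equation}\label{eq:edge}
\sum_{m=1}^M h_m''(\bm a_m^\T\s)\,\q(\bm a_m)=\bm 0.
\end{equation}

Almost surely, no $\q(\bm a_m)$ lies in the span of the others. To see this, fix $m$ and all rows except $\bm a_m$. Since $M-1<E$, some $\bm w\neq\bm 0$ is orthogonal to every $\q(\bm a_n)$ with $n\neq m$. If $\q(\bm a_m)$ lies in their span, then $\bm a_m$ is a zero of
\[
p(\bm u)=\bm w^\T\q(\bm u)=\sum_{i<j}w_{ij}(u_i-u_j)^2.
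\]
This form is nonzero, because its coefficient of $u_iu_j$ is $-2w_{ij}$. By Fact~\ref{fact:null} and Fubini's theorem, the exceptional matrices $\A$ form a null set,\footnote{The set is Borel, being defined by the equality of two ranks. Fubini's theorem is applied to Lebesgue measure, so the rows of $\A$ need not be statistically independent. The set does not depend on the $f_m$ or $g_m$.} which has probability zero.

The $\q(\bm a_m)$ are thus linearly independent. In particular, they are nonzero, so each ${\cal I}_m$ has positive length. By \eqref{eq:edge}, $h_m''$ vanishes on the interior of ${\cal I}_m$. Hence $h_m$ is affine on ${\cal I}_m$, and its slope is nonzero because it is one-to-one. This proves (a).

For (b), the identity $\one^\T\bm h(\A\s)=1$ gives
\[
(\bm I-\bm d\one^\T)\,\bm h(\A\s)=\bm h(\A\s)-\bm d={\rm Diag}(\bm c)\A\s,
\]
and $\det(\bm I-\bm d\one^\T)=1-\one^\T\bm d\neq0$. \hfill$\square$

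\bigskip

Compared with the proof in \cite{lyu2021}, the edges save work in two places. First, they respect the constraint $\one^\T\s=1$, so no coordinate is eliminated and no mixed derivative is taken. Second, each edge has a monomial $u_iu_j$ that occurs for no other edge. This replaces the minor, the Vandermonde matrix, and the selection of its nodes. The bound on $M$ enters once, and says that there are at least as many edges as channels. The hypothesis $M\geq K$ of \cite{lyu2021} is not needed; its role is to ensure that solutions exist.

\section{Scope of the Theorem}
We now examine the form of $\bm D$, the smoothness assumption, and the channel bound.

\subsection{The Diagonal Clause}
Theorem~\ref{thm:main} omits the word ``diagonal'' from the statement in \cite{lyu2021}. The omission is unavoidable:

\begin{Prop}\label{prop:diag}
In the setting of Theorem~\ref{thm:main}, some diagonal $\bm D'$ satisfies $\bm h(\A\s)=\bm D'\A\s$ on ${\rm int}\,\varDelta_K$ if and only if $\bm d=\bm 0$. The hypotheses of \cite[Theorem 2]{lyu2021}, together with $\one^\T\bm d\neq1$, do not imply this.
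\end{Prop}
\noindent{\bf Proof:}
For diagonal $\bm D'$, the identity says that $c_my+d_m=D'_{mm}y$ on an interval of positive length, for each $m$. This is equivalent to $\bm D'={\rm Diag}(\bm c)$ and $\bm d=\bm 0$.

For a counterexample, let $M=K=3$ and $g_m(y)=y$. Draw $\A$ uniformly from a ball around $\bm I$, so small that $\bm c=\A^{-\T}\one$ exists and has positive entries. Put $f_m(x)=c_mx+d_m$ with $\bm d=[1,-1,0]^\T$. Then $\sum_mf_m(x_m)=\bm c^\T\A\s=1$ and $\one^\T\bm d=0$, but $\bm d\neq\bm 0$. \hfill$\square$

\bigskip

The correction does not affect the intended use of the theorem. For any nonsingular $\bm D$, the transformed data $\bm D\A\s$ form a linear mixture of the same latent components, with a mixing matrix of the same rank.

\subsection{Nonsmooth Learners}
Learners such as ReLU networks are not twice differentiable. A routine smoothing argument, given in Appendix~\ref{app:cont}, covers them as well:

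\begin{Prop}\label{prop:cont}
Theorem~\ref{thm:main} remains true if the $h_m$ are only assumed continuous.
\end{Prop}

\subsection{More Channels Than Edges}
When $M>E$, the vectors $\q(\bm a_m)$ must be linearly dependent. Any such dependence produces a nonaffine solution, which recovers the converse of Lyu and Fu:

\begin{Theorem}[{\cite[Theorem 3]{lyu2021}}]\label{thm:converse}
Let $K\geq3$ and $M>K(K-1)/2$, and let the entries of $\A$ have a joint density. Almost surely, there is a solution for which some $h_m$ is not affine on ${\cal I}_m$.
\end{Theorem}

The proof is in Appendix~\ref{app:converse}. As in \cite{lyu2021}, the solution is quadratic. The edge description reduces its verification to a variance identity.

\section{Conclusions}
We gave a short proof of the nonlinearity removal theorem of Lyu and Fu by differentiating along the edges of the simplex. We also corrected the description of the remaining linear ambiguity, weakened differentiability to continuity, and rederived the sharpness of the channel bound. All of these results concern the population criterion. The finite-sample bounds in \cite{lyu2021} are separate statements and are not treated here.

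\appendix
\section{Proof of Proposition~\ref{prop:cont}}\label{app:cont}
Fix $\A$ such that the $\q(\bm a_m)$ are linearly independent. Let $\bm z$ be a random vector with a smooth density on the hyperplane $\one^\T\bm z=0$, supported in $\|\bm z\|_\infty\leq1$. Since $\bm a_m$ is not a multiple of $\one$, the variable $\bm a_m^\T\bm z$ has a smooth, compactly supported density. Therefore
\[
h_{m,\epsilon}(y)=\mathbb{E}\big[h_m(y+\epsilon\,\bm a_m^\T\bm z)\big]
\]
is smooth for every $\epsilon>0$.

On ${\cal U}_\epsilon=\{\s\in\varDelta_K\mid\min_ks_k>\epsilon\}$ we have $\s+\epsilon\bm z\in\varDelta_K$, so the $h_{m,\epsilon}$ satisfy \eqref{eq:sum} there. The derivation of \eqref{eq:edge} is local, and it shows that $h_{m,\epsilon}$ is affine on the interval $\{\bm a_m^\T\s\mid\s\in{\cal U}_\epsilon\}$. As $\epsilon\downarrow0$, these intervals increase to the interior of ${\cal I}_m$, and $h_{m,\epsilon}\to h_m$ pointwise. Thus $h_m$ is affine on that interior, and on ${\cal I}_m$ by continuity. The rest of the proof of Theorem~\ref{thm:main} is unchanged. \hfill$\square$

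\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}
Note that $M>E\geq K$, and let $\A_0$ consist of the first $K$ rows of $\A$. The determinants in Cramer's rule for $\A_0^{-\T}\one$ are polynomials that equal $1$ at $\A_0=\bm I$. A nonzero polynomial vanishes only on a null set. Hence, almost surely, $\A_0$ is invertible, $\A_0^{-\T}\one$ has no zero entry, and every ${\cal I}_m$ has positive length. It follows that $\A^\T\bm\tau=\one$ has a solution with no zero entry: give the last $M-K$ entries small nonzero values and solve for the first $K$.

Since $M>E$, there is $\bm\lambda\neq\bm 0$ with $\sum_m\lambda_m\q(\bm a_m)=\bm 0$. The variance identity
\[
(\bm u^\T\s)^2=\sum_k s_ku_k^2-\sum_{i<j}s_is_j(u_i-u_j)^2,\quad\s\in\varDelta_K,
\]
then gives $\sum_m\lambda_m(\bm a_m^\T\s)^2=\bm r^\T\s$, where $r_k=\sum_m\lambda_ma_{m,k}^2$. Choose $\bm\mu$ with $\A^\T\bm\mu=\bm r$, and set
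\[
h_m(y)=\tau_my+\epsilon(\lambda_my^2-\mu_my),\quad y\in{\cal I}_m.
\]
These functions satisfy \eqref{eq:sum}. For small $\epsilon>0$, they are all strictly monotone, and those with $\lambda_m\neq0$ are not affine. Finally, define $f_m=h_m\circ g_m^{-1}$ on the compact interval $g_m({\cal I}_m)$, and extend it to a monotone bijection of $\R$. \hfill$\square$

\end{document}
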